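# Rapid Mixing of Structure MCMC via Inversion of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure MCMC samples the graph of a Bayesian network from its posterior by changing one edge at a time. Zhou and Chang proved that a sampler on Markov equivalence classes mixes in polynomial time under certain high-dimensional assumptions, and conjectured the same for structure MCMC. We prove this conjecture. Our main tool is the description of an inverted Bayesian network in terms of its moral graph. It shows that their assumptions confine the true graph to connected components of logarithmic size, and it also leads to a bound without this restriction. For a true graph with $p$ nodes and maximum degree $\Delta$, in which at most $q$ nodes per component lie in triangles, the relaxation time is at most $24p^{10}(\Delta+1)^{2q+\Delta}$ in the large-sample limit. Exponential dependence on $q$ is necessary. By contrast, order MCMC can be exponentially slow when the true graph is a tree.

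## 1 Introduction

In Bayesian structure learning one places a posterior distribution on directed acyclic graphs (DAGs) and explores it with a Markov chain. The classical chain is *structure MCMC* (Madigan and York, 1995; Giudici and Castelo, 2003), which proposes single edge operations. It has a reputation for mixing slowly, and this has motivated samplers on orderings (Friedman and Koller, 2003) and on Markov equivalence classes.

Zhou and Chang (2023) proved a polynomial mixing time bound for a sampler on equivalence classes. In their Section 7.1 they conjecture that structure MCMC is rapidly mixing under the same assumptions, and they suggest that a proof would also show that the posterior on DAGs is consistent. The obstacle is that equivalent DAGs have equal scores. The chain may have to cross an exponentially large plateau before it can improve.

We approach these plateaus through the work of van Oostrum, van Hintum and Ay (2022) on recognition networks. They invert a Bayesian network by putting its leaves first, moralising, and joining parents from the youngest node onwards; see also Webb et al. (2018). We use the fact that *every* ordering behaves like such an inversion from its last leaf onwards. This identifies the degree parameter in the conjecture (Proposition 1) and gives a route off every false plateau (Proposition 3). From these we obtain a general bound (Theorem 1), the conjecture together with consistency (Corollary 1), and a bound for connected graphs (Corollary 2). We end with two lower bounds (Theorems 2 and 3). We know of no earlier polynomial bound for structure MCMC on such posteriors.

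That some route off each false plateau exists is the Meek conjecture, proved by Chickering (2002). Setting aside sinks that already have their true parents is a device from that proof and from Chickering and Meek (2015). Solus, Wang and Uhler (2021) use such routes for greedy search. What we add is a choice of routes of which few pass through any one DAG. The conversion of improving routes into a spectral bound follows the approach of Yang, Wainwright and Jordan (2016) and Zhou and Chang (2023).

Bernstein and Tetali (2017) study the walk inside a single class and show, using large overlapping cliques, that it can be exponentially slow. Our slow example has maximum degree five. Our lower bound for order MCMC comes from its known bias towards DAGs with many topological orderings (Ellis and Wong, 2008). Slow mixing on orderings was observed numerically by Chang, Cai and Zhou (2024).

### 1.1 Example

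Let the true graph be the tree $Y_L$ with edges

$$u\to v_1\leftarrow u',\qquad v_1\to v_2\to\dots\to v_L .$$

To invert it, we reverse all edges and add $u\to u'$. The resulting DAG fits the data, and none of its edges can be dropped. The extra edge only becomes removable after $L+1$ reversals, none of which changes the score.

Every node is the root of exactly two DAGs on this plateau, so under structure MCMC the root can diffuse along the path until it reaches the triangle. In the space of orderings, the root $v_{j+1}$ is counted roughly $\binom{L-1}{j}$ times, and it stays near the middle of the path. Mixing therefore depends on how many states have to share a route.

## 2 Notation

### 2.1 Graph theory

All DAGs have node set $N$, with $|N|=p\ge2$, unless stated otherwise. We write $\mathrm{pa}_H(s)$ for the parents of $s$ in $H$, and $H[A]$ for the subgraph induced by $A$. Two nodes are *joined* if there is an edge between them. A *root* has no parents and a *leaf* has no children. A set is *ancestral* if it contains the parents of its elements.

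An *immorality* is a pattern $a\to s\leftarrow c$ in which $a$ and $c$ are not joined. A DAG without immoralities is *perfect*. The *moral graph* $H^{\mathrm M}$ is the skeleton of $H$ with all parents of a common child joined. An edge $s\to t$ is *covered* if $\mathrm{pa}_H(t)=\mathrm{pa}_H(s)\cup\{s\}$. The Markov equivalence class of $H$ is $[H]$. An edge is *reversible* if its direction varies within the class. The *chain components* of the class are the connected components of the graph on $N$ formed by the reversible edges.

Throughout, $G$ is the true DAG and $\perp_G$ is d-separation in $G$. A DAG $H$ is an *I-map* of $G$ if all its d-separations hold in $G$. An edge of an I-map is *removable* if deleting it leaves an I-map. An I-map without removable edges is *minimal*.

Given an ordering $\mathcal O$ of $N$, we call earlier nodes *older* and write $\mathrm{pr}(s)$ for the nodes older than $s$. In the DAG $G_{\mathcal O}$, the parent set of $s$ is the smallest $S\subset\mathrm{pr}(s)$ with $s\perp_G\mathrm{pr}(s)\setminus S\mid S$ (see Lemma 3). Let $d^*$ be the largest degree, counting parents and children, in any $G_{\mathcal O}$.

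A *triangle node* is a node lying in a triangle of the skeleton of $G$. Let $m$, $e$ and $q$ be the largest numbers of nodes, edges and triangle nodes in a connected component of $G$. Let $\Delta$ be the maximum degree of $G$. We put

$$\kappa=\min\left\{2^e,\ m(\Delta+1)^{2q+\Delta}\right\},\qquad B=p^3+pm^3\kappa .$$

### 2.2 Markov chains on graphs

Let $\Omega$ be the set of DAGs with in-degrees at most $d_{\rm in}$ and out-degrees at most $d_{\rm out}$. A *score* is a function $\psi(H)=\sum_s\psi_s(\mathrm{pa}_H(s))$ that is constant on equivalence classes. The posterior on $\Omega$ is $\pi(H)\propto\exp\psi(H)$.

Two elements of $\Omega$ are *neighbours* if they differ by adding, removing or reversing one edge, or by replacing one parent of a node by another. The last move is included, as in the conjecture, because of the degree restrictions. Each state has fewer than $p^3$ neighbours. *Structure MCMC* is the lazy Metropolis–Hastings chain $K$ that proposes a uniformly random neighbour. For neighbours $H,H'$ it satisfies

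$$\pi(H)K(H,H')\ge\frac{\min\{\pi(H),\pi(H')\}}{2p^3}.\tag{1}$$

The *relaxation time*, or inverse spectral gap, of a reversible chain is

$$t_{\rm rel}=\sup_{f\text{ nonconstant}}\frac{\mathrm{Var}_\pi f}{\sum_{\{H,H'\}}\pi(H)K(H,H')\,(f(H)-f(H'))^2}.$$

The mixing time of a lazy chain is at most $\lceil t_{\rm rel}\log(4/\min\pi)\rceil$ (Levin and Peres, 2017, Chapter 12). In our case this gives

$$t_{\rm mix}=O\big(t_{\rm rel}\,(p^2+\max\psi-\min\psi)\big).\tag{2}$$

Taking $f$ to be the indicator of a set $A$ gives

$$t_{\rm rel}\ge\frac{\pi(A)(1-\pi(A))}{Q(A)},\qquad Q(A)=\sum_{H\in A,\,H'\notin A}\pi(H)K(H,H').\tag{3}$$

## 3 Problem statement

We use one condition on the state space and one on the score. The second has a parameter $\Lambda>1$.

**(S)** Every $G_{\mathcal O}$ has in-degrees at most $d_{\rm in}$, and $d_{\rm out}\ge\min\{d^*d_{\rm in}+1,\ p-1\}$.

**(C)** For every ordering $\mathcal O$, every node $s$, and every $S\subset\mathrm{pr}(s)$ with $|S|\le d_{\rm in}$ that differs from $S^*=\mathrm{pa}_{G_{\mathcal O}}(s)$, some change of the following kind increases $\psi_s(S)$ by at least $\log\Lambda$:

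- (a) if $S\supset S^*$, removing an element;
- (b) otherwise, adding an element of $S^*\setminus S$, and also removing an element of $S$ if $|S|=d_{\rm in}$.

Zhou and Chang (2023, Section 4) consider $n$ samples from a Gaussian distribution faithful to $G$, and an empirical Bayes score. Their assumptions control the eigenvalues of the covariance matrix and the ratio $d_{\rm in}\log p/n$. They also require the edge penalty, the bound $d_{\rm in}$, and the nonzero regression coefficients of every $G_{\mathcal O}$ to be sufficiently large. They show that (C) then holds with probability tending to one, in the regime given by (S) and

$$d^*d_{\rm in}+1\le d_{\rm out},\qquad d_{\rm in}+d_{\rm out}\le\tau_0\log_2p,\qquad\Lambda=p^{\tau},\tag{4}$$

where $\tau_0>0$ and $\tau>\tau_0+3$ are constants. The range of $\psi$, which enters their mixing bound as it does (2), is polynomial in $n$ and $p$. Their conjecture is therefore settled by the following deterministic goal.

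**Goal I.** Show that (S), (C) and (4) imply a polynomial bound on $t_{\rm rel}$.

We will see that (4) excludes large connected graphs. We therefore also consider the *large-sample setting*. Here $G$ is fixed, the data come from a nondegenerate Gaussian distribution that is Markov and faithful to $G$, $d_{\rm in}=d_{\rm out}=p-1$, and $n\to\infty$. The score is BIC, the maximised log-likelihood minus $\frac12\log n$ per edge.

**Goal II.** Bound $t_{\rm rel}$ in the large-sample setting without restricting the size of the components of $G$.

## 4 Preliminaries

**Lemma 1.** *The following statements hold.*

1. *(Verma and Pearl, 1990) Two DAGs are equivalent if and only if they have the same skeleton and immoralities.*
2. *(Chickering, 1995) Reversing a covered edge gives an equivalent DAG. Two equivalent DAGs are connected by covered reversals that reverse each edge on which they differ once, and no other edge.*
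3. *(Andersson, Madigan and Perlman, 1997) Each chain component induces a chordal graph of reversible edges. The members of the class are obtained by choosing a perfect acyclic orientation of each chain component independently.*

We also use three elementary facts:

- A connected perfect DAG has a unique root. This root is an ancestor of every other node, so all bridges point away from it.
- In a chordal graph, every edge is a bridge or lies in a triangle.
- An acyclic orientation is determined by its in-degrees. Hence a graph with at most $q$ nodes and degrees at most $\Delta$ has at most $(\Delta+1)^q$ acyclic orientations.

**Lemma 2.** *Let $H,H'$ be equivalent, and let $D$ be the undirected graph of edges on which they differ. Reversing in $H$ any union of connected components of $D$ gives a member of $[H]$.*

*Proof.* On any set of pairwise intersecting edges, the new orientation agrees entirely with $H$ or entirely with $H'$. So no chain component contains an immorality or a directed triangle. A shortest directed cycle in an oriented chordal graph is a triangle, so each chain component is also acyclic. Apply Lemma 1(3). ∎

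The next lemma describes the parent sets that arise in an inversion, in a form valid for all orderings. For a set $C$ in an undirected graph, let $\partial C$ be the set of nodes outside $C$ that are joined to a node of $C$.

**Lemma 3.** *Let $A$ be the smallest ancestral set of $G$ containing $\mathrm{pr}(s)\cup\{s\}$. Let $C$ be the component of $s$ in $G[A]^{\mathrm M}$ after deleting $\mathrm{pr}(s)$. Then $\mathrm{pa}_{G_{\mathcal O}}(s)=\partial C$, taken in $G[A]^{\mathrm M}$. If no leaf of $G$ is younger than $s$, then $A=N$.*

*Proof.* Let $S\subset\mathrm{pr}(s)$. By the moralisation criterion (Lauritzen, 1996, Proposition 3.25), $s\perp_G\mathrm{pr}(s)\setminus S\mid S$ holds if and only if $S$ separates $s$ from $\mathrm{pr}(s)\setminus S$ in $G[A]^{\mathrm M}$. This is equivalent to $S\supset\partial C$. For the last statement, every node is a leaf or an ancestor of one. ∎

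In particular, $G_{\mathcal O}$ contains the skeleton of $G$ and has no edges between different components of $G$.

**Lemma 4.** *A DAG $H$ with topological ordering $\mathcal O$ is an I-map of $G$ if and only if $H\supset G_{\mathcal O}$, and a minimal one if and only if $H=G_{\mathcal O}$. An edge $u\to s$ of an I-map $H$ is removable if and only if $u\perp_G s\mid\mathrm{pa}_H(s)\setminus\{u\}$.*

*Proof.* $H$ is an I-map if and only if $s\perp_G\mathrm{pr}(s)\setminus\mathrm{pa}_H(s)\mid\mathrm{pa}_H(s)$ for all $s$ (van Oostrum et al., 2022, Theorem 1). Together with the proof of Lemma 3, this gives the first statement. For the second, apply the same criterion to $H$ without the edge. Necessity follows from the decomposition property of d-separation, and sufficiency from contraction. ∎

Under (S), the whole class of a minimal I-map lies in $\Omega$. Indeed, a covered reversal exchanges two in-degrees, and all out-degrees in the class are at most $d^*\le d_{\rm out}$.

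## 5 Results

### 5.1 Degrees of inversions

**Proposition 1.** *For every DAG $G$ we have $d^*=m-1$.*

*Proof.* By Lemma 3, $G_{\mathcal O}$ can be formed separately in each component of $G$. So $d^*\le m-1$, and for the converse we may assume that $G$ is connected with $m\ge2$.

Let $I$ be the set of nodes that are not leaves. The graph $G^{\mathrm M}[I]$ is connected, since a path through a leaf can be shortened using the edge between two of its parents. Choose $v\in I$ such that $I\setminus\{v\}$ is connected in $G^{\mathrm M}$ or empty. List $I\setminus\{v\}$ as $w_1,\dots,w_k$, so that $w_1$ is joined to $v$ and each $\{w_1,\dots,w_i\}$ is connected in $G^{\mathrm M}$.

Order the leaves first, followed by $v,w_k,\dots,w_1$. The component of $w_i$ in Lemma 3 is $\{w_1,\dots,w_i\}$, so $v\to w_i$. The component of $v$ is $I$, so every leaf is a parent of $v$. Thus $v$ has degree $m-1$. ∎

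### 5.2 A bound in terms of components and triangles

**Theorem 1.** *Suppose that (S) and (C) hold with $\Lambda\ge4B$. Then structure MCMC satisfies*

$$t_{\rm rel}\le12\,p^3m^2B\qquad\text{and}\qquad\pi([G])\ge1-B/\Lambda .$$

The proof rests on two propositions, which provide an improving route from every state outside $[G]$. The first is due to Zhou and Chang (2023). We include a proof for completeness.

**Proposition 2.** *Under (S) and (C), every $H\in\Omega$ that is not a minimal I-map has a neighbour $H^+$ with $\pi(H^+)\ge\Lambda\pi(H)$.*

*Proof.* Let $\mathcal O$ be a topological ordering of $H$. The set $U$ of nodes whose parents differ in $H$ and $G_{\mathcal O}$ is nonempty. If case (a) of (C) applies to one of them, we are done.

Otherwise, case (b) offers each $s\in U$ a new parent $u(s)$. This move stays in $\Omega$ unless $u(s)$ already has $d_{\rm out}$ children. Suppose that this happens for all $s\in U$. Then $d_{\rm out}<p-1$, so $d_{\rm out}>d^*d_{\rm in}$.

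Suppose a node $u$ is offered $n_u\ge1$ times. Then $n_u\le d^*$, and at most $d^*-n_u$ of its outgoing edges in $H$ belong to $G_{\mathcal O}$. The others end in $U$, and their number is at least

$$d_{\rm out}-d^*+n_u>d^*(d_{\rm in}-1)+n_u\ge n_ud_{\rm in}.$$

Summing over $u$ gives more than $d_{\rm in}|U|$ edges into $U$, a contradiction. ∎

**Proposition 3.** *Under (S) and (C), one can assign to every minimal I-map $H\notin[G]$ a path $\gamma(H)$ in $\Omega$ starting at $H$, such that:*

1. *it has at most $m^2$ steps, and consists of covered reversals followed by one removal that multiplies $\pi$ by at least $\Lambda$;*
2. *every state lies on at most $pm^3\kappa$ of these paths.*

*Proof.* We first set aside a part of the graph on which the class agrees with $G$. We find an exit in what remains, lift it to $H$, and count.

#### The core of a class

For an ancestral set $R$ of $G$, let $F_R$ be the set of edges of $G$ with head outside $R$. Call $R$ a *core* if $[H]$ has a member of the form $J\cup F_R$, with $J$ a DAG on $R$. The set $N$ is a core. The empty set is not, since $H\notin[G]$.

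For each class, fix a core $R$ that is minimal under inclusion, and call the nodes outside $R$ *outer*. In the skeleton of the class, every edge with an outer endpoint is an edge of $G$. Consequently,

$$\text{a triangle with at least two outer nodes is a triangle of }G.\tag{5}$$

Put $J=H[R]$. By Lemma 1(1), $J'\cup F_R\in[H]$ for every $J'$ equivalent to $J$. In particular, $H^\circ=J\cup F_R$ belongs to $[H]$. D-separation within an ancestral set depends only on the subgraph it induces, so every such $J'$ is an I-map of $G[R]$.

#### An exit in the core

We claim that there is a set $W=\{b,t_1,\dots,t_r\}\subset R$, with $r\ge0$, having the following property. The edges $b\to t_1,\dots,b\to t_r$ of $J$ can be reversed in turn, each being covered when reversed, and the result has a removable edge with head in $W$.

If $J$ is not minimal, let $b$ be the head of a removable edge and take $r=0$. Otherwise fix a topological ordering of $J$, and let $b$ be the youngest leaf of $G[R]$. Put $M=G[R]^{\mathrm M}$. By Lemmas 3 and 4, the parent sets of $b$ and of all younger nodes are boundaries in this single graph $M$. The nodes joined to $b$ in $M$ are those of $\mathrm{pa}_G(b)$, and they are pairwise joined in $M$. Let $C$ be the component of $b$ in $M$ after deleting $\mathrm{pr}(b)$.

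Suppose $C=\{b\}$. Then $b$ has parent set $\mathrm{pa}_G(b)$. It has no children, since no younger node is joined to it in $M$. Hence $R\setminus\{b\}$ is a core, contrary to the choice of $R$.

So $T=C\setminus\{b\}$ is nonempty. Since $\mathrm{pa}_G(b)$ is complete in $M$, the set $T$ is connected and

$$\partial T=\partial C\cup\{b\}.$$

Let $t$ be the oldest node of $T$. Its component in Lemma 3 is $T$, so $b\to t$ is covered. Reverse this edge and move $t$ directly in front of $b$. This gives a topological ordering of the new DAG, in which $b$ is still the youngest leaf of $G[R]$ and stands one place later.

If the new DAG is minimal, we repeat the argument. The position of $b$ cannot increase forever, so we reach an I-map that is not minimal. The last reversal changed only the parents of $b$ and $t_r$. By Lemma 4, one of these two nodes is the head of a removable edge. This proves the claim. We fix all choices so that $b,t_1,\dots,t_r$ depend only on $R$ and $J$.

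#### Construction of $\gamma(H)$

Let $D$ be the graph of edges on which $H$ and $H^\circ$ differ. These are the edges of $F_R$ that $H$ directs against $G$. Let $D_W$ be the union of the components of $D$ that meet $W$.

By Lemmas 2 and 1(2), covered reversals take us from $H$ to the DAG in which exactly the edges of $D_W$ have been reversed. In that DAG no node of $W$ has an outer parent, so the nodes of $W$ have the same parents as in $J$. We can therefore continue with the covered reversals of $b\to t_1,\dots,b\to t_r$.

By Lemma 4, some $s\in W$ is now the head of a removable edge. So case (a) of (C) applies at $s$, and it provides the final step. The reversed edges are distinct, and all steps take place in the component of $G$ containing $b$. This proves statement 1.

#### For given $R$ and $J$ there are at most $\kappa$ possibilities for $D_W$

The bound $2^e$ is immediate. For the other bound, let $Z$ be the chain component containing $b$. It contains $W$ and $D_W$. The set $R\cap Z$ is connected, because each of its nodes is reached from the root of $H^\circ[Z]$ by a directed path, and $R$ is ancestral in $H^\circ$.

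Consider an edge of $D_W$, directed as $s\to c$ in $G$, so that $c$ is outer. We show that one of the following holds:

- (i) it is a bridge of $Z$;
- (ii) both $s$ and $c$ are triangle nodes;
- (iii) $s\in R$, and $c$ is a triangle node or a child of $b$ in $G$.

If $s$ is outer, then chordality and (5) give (i) or (ii). So suppose that $s\in R$ and that $c$ is not a triangle node. Take a shortest path $c,c_1,c_2,\dots$ in $D$ from $c$ to $W$.

If $c_1$ were outer, the edge between $c$ and $c_1$ would be a bridge of $Z$, again by (5). But we can avoid that edge by going from $c_1$ along the path to $W$, then within $R\cap Z$ to $s$, and then to $c$. Hence $c_1\in R$.

If $c_1\notin W$, then $c_2$ exists and is outer, and $c\to c_1\leftarrow c_2$ in $H$. This pattern is absent from $H^\circ$, so it is not an immorality. Thus $c$ and $c_2$ are joined, and (5) makes $c$ a triangle node, a contradiction.

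Therefore $c_1\in W$. Either $c_1=b$, or $H$ contains $c\to c_1\leftarrow b$, which for the same reason is not an immorality. In both cases $c$ is joined to $b$. As $c$ is outer and $b\in R$, we get (iii).

Now let $\tilde H$ be $H^\circ$ with $D_W$ reversed. It belongs to $[H]$ by Lemma 2, and $\tilde H[R]=J$. By (i)–(iii), $D_W$ is determined by the following data about $\tilde H$, taken within the component of $G$ containing $b$.

1. The root of $\tilde H[Z]$, which determines the directions of the bridges. There are at most $m$ choices.
2. The directions of the edges of $G$ between triangle nodes. There are at most $(\Delta+1)^q$ choices.
3. For each outer $c$ that is a triangle node or a child of $b$ in $G$, its set of children in $R$. There are at most $q+\Delta$ such nodes.

For a fixed $c$, the possible sets in item 3 are nested. Otherwise there would be $a,a'\in R$ and two members of $[H]$, both inducing $J$, containing $a\to c\to a'$ and $a'\to c\to a$ respectively. Then $a\to c\leftarrow a'$ in $H^\circ$ is not an immorality, so $a$ and $a'$ are joined in $J$. Either direction of that edge creates a cycle in one of the two members.

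Each $c$ thus contributes at most $\Delta+1$ choices, and the total is at most $m(\Delta+1)^{2q+\Delta}$.

#### Few paths pass through a state

Suppose $X$ lies on $\gamma(H)$ and is not its last state. Then $X\in[H]$, so $X$ determines $R$. Specify $b$ and the number of edges $b\to t_j$ that have already been reversed. This can be done in at most $pm$ ways.

These reversals can be undone uniquely, since a node is the head of at most one covered edge. The resulting DAG agrees with $H$ outside $D_W$, so it determines $J$. Specifying $D_W$ then determines $H$, because $H$ directs all edges of $D_W$ against $G$. There are therefore at most $pm\kappa$ possibilities for $H$.

If $X$ is the last state, we also specify the removed edge, in at most $m(m-1)$ ways. The total is at most $pm\kappa(1+m(m-1))\le pm^3\kappa$. ∎

*Proof of Theorem 1.* Propositions 2 and 3 give every $H\notin[G]$ a path of at most $m^2$ steps to a state $H^+$ with $\pi(H^+)\ge\Lambda\pi(H)$. Along this path $\pi$ is at least $\pi(H)$. Every state lies on at most $p^3+pm^3\kappa=B$ paths. Hence

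$$1-\pi([G])\le\frac1\Lambda\sum_{H\notin[G]}\pi(H^+)\le\frac B\Lambda .$$

Let $f$ be a function on $\Omega$, shifted to have mean zero on $[G]$. Put

$$V=\sum_{H\in\Omega}\pi(H)f(H)^2,\qquad V_0=\sum_{H\in[G]}\pi(H)f(H)^2,$$

$$\mathcal D=\sum_{\{H,H'\}\text{ neighbours}}\min\{\pi(H),\pi(H')\}\,(f(H)-f(H'))^2 .$$

For $H\notin[G]$ we have $f(H)^2\le2(f(H)-f(H^+))^2+2f(H^+)^2$. Apply Cauchy–Schwarz along the path from $H$ to $H^+$, multiply by $\pi(H)$, and sum. This gives

$$V-V_0\le2m^2B\,\mathcal D+\frac{2B}{\Lambda}V .$$

Since $\Lambda\ge4B$, we obtain $V\le2V_0+4m^2B\,\mathcal D$.

It remains to bound $V_0$. The posterior is constant on $[G]$, which by Lemma 1(3) is a product over chain components. An element of a factor is determined by its root and the directions of the edges between triangle nodes. So each factor has $k\le\kappa$ elements. Its diameter under covered reversals is at most $m^2$. For a function $g$ on one factor, with mean $\bar g$, it follows that

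$$\sum_x(g(x)-\bar g)^2=\frac1k\sum_{\{x,y\}}(g(x)-g(y))^2\le\kappa m^2\sum_{\{x,y\}\text{ neighbours}}(g(x)-g(y))^2 .$$

By the Efron–Stein inequality the same constant is valid on the product. Thus $V_0\le\kappa m^2\mathcal D\le B\mathcal D$, and $\mathrm{Var}_\pi f\le V\le6m^2B\,\mathcal D$. Inequality (1) completes the proof. ∎

### 5.3 The two goals

**Corollary 1 (conjecture of Zhou and Chang).** *Under (S), (C) and (4), for all sufficiently large $p$,*

$$t_{\rm rel}\le p^{\tau_0+6}\qquad\text{and}\qquad\pi([G])\ge1-p^{-(\tau-\tau_0-3)} .$$

*In their statistical model, structure MCMC therefore mixes in time polynomial in $n$ and $p$, with probability tending to one.*

*Proof.* A node placed last in $\mathcal O$ has among its parents in $G_{\mathcal O}$ all nodes joined to it in $G$. Hence $\Delta\le d_{\rm in}$. By Proposition 1,

$$m=d^*+1\le d_{\rm out}\le\tau_0\log_2p,\qquad e\le m\Delta/2\le d^*d_{\rm in}\le\tau_0\log_2p .$$

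So $\kappa\le p^{\tau_0}$ and $B\le p^3+p^{\tau_0+1}(\tau_0\log_2p)^3$. For large $p$ this gives $4B\le p^{\tau_0+3}\le\Lambda$ and $12p^3m^2B\le p^{\tau_0+6}$. Apply Theorem 1 and (2). ∎

**Corollary 2.** *In the large-sample setting, $\pi([G])\to1$ in probability, and with probability tending to one*

$$t_{\rm rel}\le24\,p^{10}(\Delta+1)^{2q+\Delta}.$$

*Proof.* Condition (S) is trivial. Adding $u$ to a parent set $S$ of $s$ changes the score by

$$-\tfrac n2\log(1-\hat\rho_{us\mid S}^{\,2})-\tfrac12\log n,$$

where $\hat\rho$ is the sample partial correlation. In probability, this tends to $-\infty$ if $u\perp_Gs\mid S$ and to $+\infty$ otherwise.

In case (a) of (C), every $u\in S\setminus S^*$ satisfies $u\perp_Gs\mid S\setminus\{u\}$. In case (b), some $u\in S^*\setminus S$ is not d-separated from $s$ by $S$. Otherwise $s\perp_GS^*\setminus S\mid S$, and contraction gives $s\perp_G\mathrm{pr}(s)\setminus S\mid S$, which forces $S\supset S^*$.

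So (C) holds for any fixed $\Lambda$ with probability tending to one. Apply Theorem 1 with $m\le p$. ∎

For instance, $t_{\rm rel}=O(p^{10})$ for all trees, grids and layered networks of bounded degree, although $d^*=p-1$ whenever they are connected.

### 5.4 The dependence on triangles

For bounded degree, Corollary 2 is polynomial as long as $q=O(\log p)$. This range cannot be enlarged.

**Theorem 2.** *For all $\ell\ge1$ and $p\ge6\ell+1$ there is a DAG $G$ with $\Delta\le5$ and $q=6\ell+1$ such that, in the large-sample setting, structure MCMC has $t_{\rm rel}\ge\frac13(3/2)^\ell$ with probability tending to one.*

*Proof.* A *diamond* is a complete graph on four nodes with one edge deleted. It has two perfect acyclic orientations rooted at a given node of degree two, and three rooted at a given node of degree three.

Take nodes $c_{-\ell},\dots,c_\ell$. Connect each consecutive pair by a diamond using two new nodes. In each diamond, give degree two to the $c_i$ nearer to $c_0$, and degree three to the other one. Let $G$ be a perfect acyclic orientation of this graph. Isolated nodes can be added and play no role.

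A member of $[G]$ with root $c_i$ is obtained by orienting the diamonds independently, each rooted at its node nearest to $c_i$. So $4^\ell$ members have root $c_0$, and $6^\ell$ have root $c_\ell$.

Let $A$ be the set of members whose root lies strictly on the positive side of $c_0$. Then $6^\ell\pi(G)\le\pi(A)\le\frac12$, the upper bound by symmetry. A move within $[G]$ reverses one edge, so it can only pass the root to a node joined to it. A move out of $A$ therefore ends outside $[G]$ or at a member with root $c_0$. By stationarity,

$$Q(A)\le4^\ell\pi(G)+1-\pi([G]).$$

Since $\pi([G])\to1$, the claim follows from (3). ∎

### 5.5 Sampling orderings instead of graphs

Order MCMC has the target distribution $\pi^{\rm ord}(\mathcal O)\propto\sum_H\exp\psi(H)$, where the sum is over DAGs with topological ordering $\mathcal O$. We say that a move *relocates at most $k$ nodes* if it preserves the relative order of all but $k$ nodes. For example, a transposition relocates at most two.

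**Theorem 3.** *Let $G$ be the tree $Y_L$ of Section 1.1, with $L=p-2\ge24$. In the large-sample setting, with probability tending to one, every $\pi^{\rm ord}$-reversible chain whose moves relocate at most $L/24$ nodes has*

$$t_{\rm rel}\ge\frac{2^{0.08L}}{5p^2},$$

*whereas structure MCMC has $t_{\rm rel}=O(p^{10})$.*

*Proof.* The last statement is Corollary 2. Call an edge of $G_{\mathcal O}$ *extra* if it is not in the skeleton of $G$, and let $k(\mathcal O)$ be the number of extra edges.

Since (C) holds for arbitrarily large $\Lambda$, the unnormalised weight of $\mathcal O$ is $(1+o_P(1))\exp\psi(G_{\mathcal O})$. The models of $G$ and $G_{\mathcal O}$ both contain the true distribution, so Wilks' theorem gives

$$\psi(G_{\mathcal O})=\psi(G)-\tfrac12k(\mathcal O)\log n+O_P(1).\tag{6}$$

Let $\varphi(\mathcal O)$ be the number of $i$ for which $v_{i+1}$ is older than $v_i$. One move changes $\varphi$ by at most $L/12$.

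Suppose first that $u$ and $u'$ are older than all $v_i$. If $v_{i+1}$ is older than $v_i$, follow the path from $v_{i+1}$ back towards $u$ until the first node older than $v_{i+1}$. By Lemma 3, this node sends an extra edge to $v_{i+1}$. So $k\ge\varphi$ in this case. In every other case, some $v_i$ is older than the younger of $u,u'$, and then $u$ and $u'$ are joined in $G_{\mathcal O}$.

Hence $\varphi\ge2$ implies $k\ge1$, and if moreover $k=1$ then the extra edge joins $u$ and $u'$. Such a $G_{\mathcal O}$ is perfect. Indeed, an immorality would make its two ends d-separated by a set omitting its middle node, whereas these three nodes form a directed path in $G$. Therefore all orderings in

$$A=\{\mathcal O:\ k(\mathcal O)=1,\ \varphi(\mathcal O)\ge L/4\}$$

give equivalent DAGs, and they have asymptotically equal weights.

In these orderings no $v_i$ is younger than both $v_{i-1}$ and $v_{i+1}$. The number of orders of $v_1,\dots,v_L$ with this property and with $\varphi=j$ is $\binom{L-1}{j}$. Conversely, each such order followed by $u,u'$ is topological for a DAG equivalent to $G$ with $u\to u'$ added, so it has $k\le1$. It follows that $|A|\ge2^{L-2}$. The number of orderings in $A$ with $\varphi<L/3$ is at most

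$$p^2\sum_{j\le L/3}\binom Lj\le p^2\,2^{0.919L}.$$

A move out of $A$ either starts at one of these orderings or ends at an ordering with $k\ge2$. By (6), the orderings with $k\ge2$ have negligible mass compared with $A$, and $\pi^{\rm ord}(A)\to0$. Thus

$$Q(A)/\pi^{\rm ord}(A)\le4p^2\,2^{-0.081L}+o_P(1),$$

and (3) gives the result. ∎

## Conclusion

Structure MCMC is rapidly mixing, and its target is consistent, under the assumptions of Zhou and Chang. In the large-sample limit its relaxation time is also polynomial for graphs of bounded degree with logarithmically many triangle nodes per component. In the worst case this number is optimal. Order MCMC with local moves has no such guarantee, even for trees.

### Further study directions

Corollary 2 gives no polynomial bound on the sample size. For a large connected graph, condition (C) involves very weak dependencies, and it is open whether a local condition can replace it. We have also not optimised the powers of $p$. Finally, the example in Theorem 2 uses diamonds rather than isolated triangles, which raises the question of whether $q$ can be replaced by the number of nodes in induced diamonds.
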